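# Sensitivity analysis of the value function under mixed linear and Hölder error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the value function of a nonsmooth program whose constraints have bounded upper semicontinuous convexificators. Estimates for its subdifferentials, and the resulting Lipschitz criterion, are known under a linear local error bound and restricted inf-compactness. We obtain convexificator estimates and a Lipschitz criterion under a weaker error bound. Each $C^{1,\alpha}$ constraint may appear in it with any exponent greater than $1/(1+\alpha)$, while the other constraints appear linearly. The same exponents are allowed for semialgebraic convex functions of $C^{1,\alpha}$ mappings that have an upper expansion with remainder of order $1+\alpha$; in that case the multiplier cone involves a closure. We also prove that the threshold is exact.

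**Keywords:** Sensitivity analysis; Value function; Convexificator; Hölder error bound; Constraint qualification

## 1. Introduction

This paper concerns the program

$$
\min f(x)\quad\text{s.t.}\quad g_j(x)\le0\ (j\in J),\quad h_i(x)=0\ (i\in I),\quad x\in X, \tag{NLP}
$$

and its parametric version

$$
\min_x f(x,y)\quad\text{s.t.}\quad g_j(x,y)\le0\ (j\in J),\quad h_i(x,y)=0\ (i\in I),\quad x\in X. \tag{1}
$$

Here $I$ and $J$ are finite, $y\in\mathbb R^m$, the set $X\subset\mathbb R^n$ is closed and convex, $f$ is locally Lipschitz, and $g_j,h_i$ are continuous. We write $V(y)$ and $S(y)$ for the optimal value and the solution set of (1), and $C$ for the set of feasible pairs $z=(x,y)$.

Classical estimates for the subdifferentials of $V$ assume a constraint qualification of Mangasarian–Fromovitz type [8,14]; see also [6,9]. Alavi Hejazi and Nobakhtian [2] assumed a local error bound instead. Using convexificators, they obtained Karush–Kuhn–Tucker (KKT) conditions, estimates for the Fréchet and limiting subdifferentials of $V$, and conditions for $V$ to be Lipschitz. A version with pseudo-Jacobians is given in [1]. Bai and Ye [4] proved directional estimates, which Mao and Ye [12] extended to Asplund spaces. These later results still use a *linear* error bound, possibly a directional one.

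For KKT conditions with smooth data, less is needed. It follows from the work of Yang and Meng [16] (see also [13]) that an error bound with exponent greater than $1/2$ gives multipliers when the constraints are $C^{1,1}$. That is an argument at a single point. The limiting subdifferential involves all nearby points, and under a Hölder error bound the multipliers at those points can be unbounded (Example 1). The usual passage to the limit is therefore not available.

We show that the limiting estimates nevertheless hold. A typical case of our assumption is

$$
d_C(z)\le\kappa\sum_{k\notin H}\varphi_k(z)+\kappa\sum_{k\in H}\varphi_k(z)^{\gamma_k},\qquad \gamma_k>\frac1{1+\alpha_k},
$$

where the $\varphi_k$ are the constraint residuals. The constraints outside $H$ need only have bounded upper semicontinuous convexificators. Those in $H$ are of class $C^{1,\alpha_k}$ or, more generally, satisfy the expansion and composite structure conditions (A3) and (A4) below. The case $H=\emptyset$ is the local error bound.

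Under these assumptions and restricted inf-compactness, our main result (Theorem 3) estimates the limiting and singular subdifferentials of $V$ and gives a Lipschitz criterion. As far as we know, it is new even for $C^2$ data, where it yields the classical estimates from any exponent above $1/2$.

Theorem 4 shows that the threshold is exact, and that the linear terms cannot be weakened for general constraints. When a linear error bound does hold, sharper estimates without convex hulls are known [4,10], and we do not improve those. Example 3 shows that they are false under the mixed bound.

Section 2 collects notation and auxiliary lemmas. Section 3 contains the optimality conditions, the estimates for $V$, and the examples.

## 2. Preliminaries

We use the Euclidean norm, with closed unit ball $\mathbb B$, and put $a^+=\max\{a,0\}$. The distance function, closure, convex hull and support function of a set $B$ are $d_B$, $\operatorname{cl}B$, $\operatorname{co}B$ and $\sigma_B$. The polar of a cone $T$ is $T^\circ$. For $\alpha\in(0,1]$, a mapping is $C^{1,\alpha}$ if its derivative is locally $\alpha$-Hölder.

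The Fréchet subdifferential $\hat\partial g(z)$ consists of the vectors $\xi$ such that
$$g(z+v)\ge g(z)+\langle\xi,v\rangle-o(\|v\|).$$
Consider sequences $z_l\to z$ with $g(z_l)\to g(z)$ and $\xi_l\in\hat\partial g(z_l)$. The limits of $\xi_l$ form the limiting subdifferential $\partial_Lg(z)$. The limits of $t_l\xi_l$ with $t_l\downarrow0$ form the singular subdifferential $\partial^\infty g(z)$.

The Fréchet and limiting subdifferentials of the indicator function $\iota_C$ of a closed set $C$ are the normal cones $\hat N(z;C)$ and $N_L(z;C)$. For the convex set $X$ we write $N(x;X)$.

**Remark 1.** We use the following facts from [15].

- If $g$ is locally Lipschitz, then $\partial_Lg$ is locally bounded and has closed graph. The graph of $N_L(\cdot\,;C)$ is also closed.
- If $g$ is locally Lipschitz and $h$ is lower semicontinuous and finite at $z$, then $\partial_L(g+h)(z)\subset\partial_Lg(z)+\partial_Lh(z)$ [15, Exercise 10.10].
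- If $h(z)$ is finite, the epigraph of $h$ is locally closed at $(z,h(z))$, and $\partial^\infty h(z)\subset\{0\}$, then $h$ is Lipschitz around $z$ [15, Theorem 9.13].

**Definition 1** ([11]). A closed set $\partial g(z)$ is an *upper convexificator* of $g$ at $z$ if

$$
g^-(z;u):=\liminf_{t\downarrow0}\frac{g(z+tu)-g(z)}t\le\sup_{\xi\in\partial g(z)}\langle\xi,u\rangle\quad\text{for all }u.
$$

A choice of upper convexificators at all points near $\bar z$ is *bounded and u.s.c. at $\bar z$* if $\partial g(\bar z)$ is bounded and, for each $\varepsilon>0$, one has $\partial g(z)\subset\partial g(\bar z)+\varepsilon\mathbb B$ for all $z$ near $\bar z$.

The next two lemmas are standard.

**Lemma 1.** *Let $g$ be continuous and let $B$ be compact and convex. Suppose $g$ has upper convexificators $\partial g(z)\subset B+\varepsilon\mathbb B$ at all points of a ball $U$. Then, for $z,z+v\in U$,*

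$$
-\sigma_B(-v)-\varepsilon\|v\|\le g(z+v)-g(z)\le\sigma_B(v)+\varepsilon\|v\|.
$$

**Proof.** The continuous function $s\mapsto g(z+sv)$ has lower right Dini derivative at most $\sigma_B(v)+\varepsilon\|v\|$ on $[0,1)$. Dini's monotonicity theorem gives the upper estimate. Exchanging the endpoints gives the lower one. □

**Lemma 2.** *Let $B$ be nonempty, compact and convex, and let $T$ be a closed convex cone. If $\sigma_B\ge0$ on $T$, then $0\in B+T^\circ$.*

**Proof.** Otherwise some $u$ satisfies $\sup\{\langle\xi,u\rangle:\xi\in B+T^\circ\}<0$, because $B+T^\circ$ is closed and convex. Then $u\in T^{\circ\circ}=T$ and $\sigma_B(u)<0$, a contradiction. □

A set is *semialgebraic* if it is described by a finite Boolean combination of polynomial sign conditions. A function is semialgebraic if its graph is. By the Tarski–Seidenberg theorem, the class is preserved under quantification over real variables [5].

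The following lemma will replace the boundedness of multipliers. Its proof uses the classical Newton polygon idea of comparing dominant monomials.

**Lemma 3.** *Let $\Phi(\pi,r_1,\dots,r_l)$ be a real semialgebraic function, where $\pi$ is a vector of parameters. Let $\beta_1,\dots,\beta_l\in\mathbb R$ and $c\ge1$. Then there are $R>1$ and $\Gamma_0\ge1$ such that the following holds for every $\pi$ and every $\delta>0$. If*
$$\zeta(t):=\Phi(\pi,t^{\beta_1},\dots,t^{\beta_l})$$
*is defined and positive on $(0,\delta]$, and*

$$
\zeta(t')\le c\,\zeta(t)\quad\text{whenever }0<t/R\le t'\le t\le\delta, \tag{2}
$$

*then $\zeta(t)\le\Gamma_0\zeta(\delta)$ for all $t\in(0,\delta]$.*

**Proof.** The graph of $\Phi$ is described by sign conditions on polynomials $Q_1,\dots,Q_s$ in $(\pi,r,\zeta)$. Substituting $r=(t^{\beta_1},\dots,t^{\beta_l})$ and collecting like terms gives

$$
q_\nu(t,\zeta)=\sum_{(a,b)\in E}c_{\nu ab}(\pi)\,t^a\zeta^b,\qquad \nu=1,\dots,s,
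$$

where $E\subset\mathbb R\times\{0,1,\dots,b_0\}$ is a finite set independent of $\pi$. Put $e=|E|$. Choose $R>1$ so that

$$
R^{|a-a'|}>e\,c^{b_0}\quad\text{for all }(a,b),(a',b')\in E\text{ with }a\ne a'. \tag{3}
$$

Fix $\pi$ and $\delta$ as in the statement, and let $t\in(0,\delta]$. Some $q_\nu$ whose coefficients are not all zero vanishes at $(t,\zeta(t))$. Indeed, otherwise the signs of all the functions $q_\nu(t,\cdot)$ would be constant near $\zeta(t)$, and $\Phi$ would not be single-valued.

In this vanishing sum, the largest term in absolute value is at most $e$ times the second largest. Hence there are distinct $(a,b),(a',b')\in E$, both with nonzero coefficients, such that

$$
1\le\left|\frac{c_{\nu ab}(\pi)}{c_{\nu a'b'}(\pi)}\right|t^{a-a'}\zeta(t)^{b-b'}\le e. \tag{4}
$$

Let $t_j=\delta R^{-j}$ and $\zeta_j=\zeta(t_j)$ for $j\ge0$. For each $j$, select a tuple $(\nu,a,b,a',b')$ satisfying (4) at $t_j$, and call it the *type* of $j$. There are at most $\tau=se^2$ types.

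We claim that

$$
\zeta_j\le e\,\zeta_i\quad\text{if }i<j\text{ have the same type}. \tag{5}
$$

Suppose not. By (2), we then have $e<\zeta_j/\zeta_i\le c^{j-i}$. Dividing the two instances of (4) gives

$$
e^{-1}\le R^{-(j-i)(a-a')}(\zeta_j/\zeta_i)^{b-b'}\le e.
$$

If $a=a'$, then $|b-b'|\ge1$, so $\zeta_j/\zeta_i\le e$, a contradiction. If $a\ne a'$, then

$$
R^{(j-i)|a-a'|}\le e\,c^{b_0(j-i)}\le(e\,c^{b_0})^{j-i},
$$

which contradicts (3). This proves (5).

Let $0=j_1<\dots<j_p$, with $p\le\tau$, be the indices at which a type occurs for the first time, and put $j_{p+1}=\infty$. Suppose that $\zeta_{j_1},\dots,\zeta_{j_k}$ are at most $(ce)^{k-1}\zeta_0$, as is true for $k=1$. Then (5) gives
$$\zeta_j\le e(ce)^{k-1}\zeta_0\quad\text{for all }j<j_{k+1}.$$
If $k<p$, then (2) gives $\zeta_{j_{k+1}}\le(ce)^k\zeta_0$. By induction, $\zeta_j\le e(ce)^{\tau-1}\zeta_0$ for all $j$. One more application of (2) covers $t\in[t_{j+1},t_j]$, so $\Gamma_0=(ce)^\tau$ has the required property. □

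## 3. Optimality conditions and sensitivity analysis

We regard NLP as the case $m=0$ of (1). Fix $\bar z=(\bar x,\bar y)\in C$ and let $J(\bar z)=\{j\in J:g_j(\bar z)=0\}$. Our first assumption is the following.

**(A1)** The functions $g_j$, $j\in J(\bar z)$, and $h_i$, $i\in I$, have upper convexificators that are bounded and u.s.c. at $\bar z$.

We list the constraint residuals as $\varphi_k$, $k\in K$, and attach to each a compact convex set $A_k$ containing $0$:

| $\varphi_k(z)$ | $A_k$ |
|---|---|
| $g_j(z)^+$, $j\in J(\bar z)$ | $\operatorname{co}(\partial g_j(\bar z)\cup\{0\})$ |
| $\lvert h_i(z)\rvert$, $i\in I$ | $\operatorname{co}(\partial h_i(\bar z)\cup-\partial h_i(\bar z))$ |
| $d_X(x)$ | $(N(\bar x;X)\cap\mathbb B)\times\{0\}$ |

Put $\sigma_k=\sigma_{A_k}\ge0$. The convex subdifferential of $d_X$ is a bounded u.s.c. upper convexificator, and it equals $N(\bar x;X)\cap\mathbb B$ at $\bar x$. Thus (A1) and Lemma 1 give, for every $\varepsilon>0$ and $k\in K$,

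$$
\varphi_k(z+v)\le\varphi_k(z)+\sigma_k(v)+\varepsilon\|v\|\quad\text{for }z,\ z+v\text{ near }\bar z. \tag{6}
$$

In particular, the residuals are Lipschitz near $\bar z$.

The remaining assumptions refer to a subset $H\subset K$ and numbers $\alpha_k\in(0,1]$, $k\in H$.

**(A2)** (*Mixed error bound.*) There are $\kappa>0$ and nondecreasing functions $\theta_k:\mathbb R_+\to\mathbb R_+$ with $\theta_k(s)=o(s^{1/(1+\alpha_k)})$ as $s\downarrow0$, such that

$$
d_C(z)\le\kappa\sum_{k\notin H}\varphi_k(z)+\sum_{k\in H}\theta_k(\varphi_k(z))\quad\text{for all }z\text{ near }\bar z. \tag{7}
$$

**(A3)** For $k\in H$, one has $\varphi_k(\bar z+v)\le\sigma_k(v)+O(\|v\|^{1+\alpha_k})$ as $v\to0$.

**(A4)** For $k\in H$, one has $\varphi_k=\Theta_k\circ G_k$ near $\bar z$, where $G_k$ is a $C^{1,\alpha_k}$ mapping into a Euclidean space and $\Theta_k$ is finite, convex and semialgebraic.

**Remark 2.** For $H=\emptyset$, conditions (A3) and (A4) are void, and (A2) is the local error bound. Both (A3) and (A4) hold for the following residuals.

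- The residual of a $C^{1,\alpha_k}$ equality or inequality, with the gradient as convexificator.
- The residual of an inequality $\Theta(G(z))\le0$, where $\Theta$ is finite, sublinear and semialgebraic, $G$ is $C^{1,\alpha_k}$ and $G(\bar z)=0$. The convexificator is $\nabla G(z)^{\mathsf T}\partial\Theta(0)$, with $\partial\Theta$ the convex subdifferential. A second-order cone constraint at its vertex is an example.
- The residual $d_X$, when $X$ is polyhedral.

By Lemma 1, (A3) also holds whenever the convexificator of the constraint function $g$ satisfies $\partial g(z)\subset\operatorname{co}\partial g(\bar z)+O(\|z-\bar z\|^{\alpha_k})\mathbb B$.

We define the *multiplier cone* by

$$
\mathcal M(\bar z)=\sum_{k\notin H}\mathbb R_+A_k+\operatorname{cl}\sum_{k\in H}\mathbb R_+A_k .
$$

The closure is redundant if the cones $\mathbb R_+A_k$, $k\in H$, are polyhedral, as they are for gradients and other finite convexificators. In that case $\mathcal M(\bar z)$ is the union, over $\lambda_j,\mu_i,\mu_i'\ge0$, of the sets

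$$
\sum_{j\in J(\bar z)}\lambda_j\operatorname{co}\partial g_j(\bar z)+\sum_{i\in I}\big(\mu_i\operatorname{co}\partial h_i(\bar z)-\mu_i'\operatorname{co}\partial h_i(\bar z)\big)+N(\bar x;X)\times\{0\}.
$$

In the proofs we write

$$
\psi=\kappa\sum_{k\notin H}\varphi_k,\qquad A=\kappa\sum_{k\notin H}A_k,\qquad T=\{u:\sigma_k(u)=0\ \text{for all }k\in H\}.
$$

Then $T$ is a closed convex cone with $T^\circ=\operatorname{cl}\sum_{k\in H}\mathbb R_+A_k$. Hence $\mathbb R_+A+T^\circ\subset\mathcal M(\bar z)$.

The growth condition in (A2) means that

$$
\theta_k(Mt^{1+\alpha_k})=o(t)\quad\text{as }t\downarrow0,\text{ for every fixed }M>0. \tag{8}
$$

Under (A1)–(A3), relations (6)–(8) therefore give

$$
d_C(\bar z+v)\le\psi(\bar z+v)+o(\|v\|)\le\sigma_A(v)+o(\|v\|)\quad\text{for }v\in T. \tag{9}
$$

We begin with the KKT conditions and the Fréchet estimate, which do not need (A4). The argument extends that of [13,16] to nonsmooth data.

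**Theorem 1.** *Let (A1)–(A3) hold at $\bar z$, and let $\partial f(\bar z)$ be a bounded upper convexificator of $f$ at $\bar z$.*

(i) *If $\bar z=\bar x$ is a local minimizer of NLP, then $0\in\operatorname{co}\partial f(\bar x)+\mathcal M(\bar x)$.*

(ii) *If $\bar x\in S(\bar y)$, then*
$$\hat\partial V(\bar y)\subset\{\eta:(0,\eta)\in\operatorname{co}\partial f(\bar z)+\mathcal M(\bar z)\}.$$

**Proof.** In (ii), take $\eta\in\hat\partial V(\bar y)$ and put $\bar\eta=(0,\eta)$. In (i), put $\bar\eta=0$. Let $F=f-\langle\bar\eta,\cdot\rangle$, and let $\ell$ be a Lipschitz constant of $F$ near $\bar z$.

In both cases $F(z)\ge F(\bar z)-o(\|z-\bar z\|)$ for $z\in C$. In (ii) this follows from $f(x,y)\ge V(y)$ on $C$. A point of $C$ nearest to $\bar z+v$ lies within $2\|v\|$ of $\bar z$, so

$$
F(\bar z+v)+\ell\,d_C(\bar z+v)\ge F(\bar z)-o(\|v\|). \tag{10}
$$

Take $v=tu$ with $u\in T$, and use (9). This gives
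$$f^-(\bar z;u)-\langle\bar\eta,u\rangle+\ell\sigma_A(u)\ge0.$$
Now apply Lemma 2 to $B=\operatorname{co}\partial f(\bar z)-\bar\eta+\ell A$. □

**Remark 3.** Relations (9) and (10) also show that $0\in\hat\partial(F+\ell\psi+\iota_{\bar z+T})(\bar z)$. The sum rule then gives a version of Theorem 1 with no convex hulls outside $H$:
$$\bar\eta\in\partial_Lf(\bar z)+\ell\kappa\sum_{k\notin H}\partial_L\varphi_k(\bar z)+T^\circ.$$

The next theorem is the main step. It transfers (9), up to a constant factor, from $\bar z$ to nearby feasible points and to arbitrarily small step lengths.

**Theorem 2.** *Let (A1)–(A4) hold at $\bar z$. Then there is $\Gamma>0$ such that*

$$
\limsup_{\substack{z\to\bar z,\ z\in C\\ t\downarrow0}}\frac{d_C(z+tu)}t\le\Gamma\sigma_A(u)\quad\text{for all }u\in T. \tag{11}
$$

*Moreover, every $\nu\in N_L(\bar z;C)$ belongs to $\Gamma\|\nu\|A+T^\circ$. In particular, $N_L(\bar z;C)\subset\mathcal M(\bar z)$.*

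**Proof.** *Step 1: convex models.* For $k\in H$, consider the usual linearization of a convex composite function (see, e.g., [7]),
$$\ell_k(z;v)=\Theta_k(G_k(z)+\nabla G_k(z)v).$$
It is convex in $v$, and $\ell_k(z;0)=0$ for $z\in C$ near $\bar z$.

Each $\Theta_k$ is Lipschitz on bounded sets. Hence there are a ball $U$ centered at $\bar z$ and a constant $L\ge1$ such that (7) holds on $U$, the function $\psi$ is $L$-Lipschitz on $U$, and

$$
|\varphi_k(z+v)-\ell_k(z;v)|\le L\|v\|^{1+\alpha_k}\quad\text{for }z,\ z+v\in U,\ k\in H. \tag{12}
$$

Put $M_0=4L$ and $c=1+L\ge2$.

For $\pi=(\rho,u,(b_k,B_k)_{k\in H})$, where the $b_k$ are vectors and the $B_k$ are matrices, define

$$
\Phi\big(\pi,t,(r_k)_{k\in H}\big)=\rho+\inf\{\|w-u\|:\Theta_k(b_k+tB_kw)\le M_0r_k\ \text{for all }k\in H\}
$$

wherever the infimum is over a nonempty set. This function is semialgebraic. Let $R$ and $\Gamma_0$ be given by Lemma 3 for $\Phi$, the exponents $1,(\alpha_k)_{k\in H}$ and the constant $c$. They do not depend on any of the choices made below.

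By homogeneity, it suffices to prove (11) for a unit vector $u\in T$. Fix such a $u$ and $\varepsilon\in(0,1)$, and put $\rho=\sigma_A(u)+2\varepsilon$. For $z\in C\cap U$ and $t,M>0$, let

$$
P_M(z,t)=\{w:\ell_k(z;tw)\le Mt^{1+\alpha_k}\ \text{for all }k\in H\},
$$

$$
\Delta_M(z,t)=d_{P_M(z,t)}(u),\qquad D(z,t)=d_C(z+tu)/t.
$$

The set $P_M(z,t)$ is closed and convex and contains $0$. Also $D(z,t)\le1$.

By (6), (8) and (9), we can choose $\delta>0$ such that $\bar z+3\delta\mathbb B\subset U$,

$$
D(\bar z,\delta)\le\sigma_A(u)+\varepsilon, \tag{13}
$$

and, for all $z\in C\cap(\bar z+\delta\mathbb B)$ and $t\in(0,\delta]$,

$$
\psi(z+tu)\le t(\sigma_A(u)+\varepsilon),\qquad \sum_{k\in H}\theta_k\big((RM_0+L)t^{1+\alpha_k}\big)\le\varepsilon t. \tag{14}
$$

*Step 2: three inequalities.* Fix $z\in C$ with $\|z-\bar z\|\le\varepsilon\delta$. We show that, for $t\in(0,\delta]$,

$$
\Delta_{M_0}(z,t)\le D(z,t), \tag{15}
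$$

$$
D(z,t)\le\rho+c\,\Delta_{RM_0}(z,t), \tag{16}
$$

$$
\Delta_{RM_0}(z,t')\le\Delta_{M_0}(z,t)\quad\text{if }t/R\le t'\le t. \tag{17}
$$

For (15), let $z+tw$ be a point of $C$ nearest to $z+tu$. Then $\|w-u\|=D(z,t)$ and $\|w\|\le2$. Since $\varphi_k(z+tw)=0$, relation (12) gives $\ell_k(z;tw)\le4Lt^{1+\alpha_k}$. Thus $w\in P_{M_0}(z,t)$, which proves (15).

For (16), let $w$ be the projection of $u$ onto $P_{RM_0}(z,t)$. This convex set contains $0$, so $\|w\|\le1$. By (12),
$$\varphi_k(z+tw)\le(RM_0+L)t^{1+\alpha_k}\quad\text{for }k\in H.$$
Using (7) and (14), we obtain

$$
\begin{aligned}
d_C(z+tu)&\le t\|w-u\|+\psi(z+tw)+\varepsilon t\\
&\le(1+L)t\|w-u\|+\psi(z+tu)+\varepsilon t\\
&\le t\big(c\|w-u\|+\rho\big).
\end{aligned}
$$

For (17), let $w\in P_{M_0}(z,t)$ and $s=t'/t\in[1/R,1]$. Convexity and $\ell_k(z;0)=0$ give

$$
\ell_k(z;t'w)\le s\,\ell_k(z;tw)\le M_0s^{-\alpha_k}(t')^{1+\alpha_k}\le RM_0(t')^{1+\alpha_k}.
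$$

Hence $P_{M_0}(z,t)\subset P_{RM_0}(z,t')$, which proves (17).

*Step 3: passage to all scales.* Let $\zeta(t)=\rho+\Delta_{M_0}(z,t)>0$. Then $\zeta(t)=\Phi(\pi,t,(t^{\alpha_k})_{k\in H})$ with
$$\pi=\big(\rho,u,(G_k(z),\nabla G_k(z))_{k\in H}\big).$$
For $t/R\le t'\le t\le\delta$, inequalities (15)–(17) give

$$
\zeta(t')\le\rho+D(z,t')\le2\rho+c\,\Delta_{M_0}(z,t)\le c\,\zeta(t).
$$

Lemma 3 now yields $\zeta(t)\le\Gamma_0\zeta(\delta)$ on $(0,\delta]$. By (15) and (13),

$$
\zeta(\delta)\le\rho+D(z,\delta)\le\rho+D(\bar z,\delta)+\|z-\bar z\|/\delta\le2\rho.
$$

Using (16) and then (17) with $t'=t$, we conclude that

$$
D(z,t)\le c\,\zeta(t)\le2c\Gamma_0\big(\sigma_A(u)+2\varepsilon\big)
$$

for all $t\in(0,\delta]$ and all $z\in C\cap(\bar z+\varepsilon\delta\mathbb B)$. Since $\varepsilon$ is arbitrary, (11) holds with $\Gamma=2c\Gamma_0$.

*Step 4: normal vectors.* Let $z\in C$, $\nu'\in\hat N(z;C)$ and $u\in T$. If $z_t\in C$ is nearest to $z+tu$, then $\|z_t-z\|\le2t\|u\|$ and

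$$
t\langle\nu',u\rangle\le\langle\nu',z_t-z\rangle+\|\nu'\|d_C(z+tu)\le o(t)+\|\nu'\|d_C(z+tu).
$$

Divide by $t$ and let $t\downarrow0$. Then let $(z,\nu')\to(\bar z,\nu)$ along a sequence defining $\nu\in N_L(\bar z;C)$. By (11),
$$\langle\nu,u\rangle\le\Gamma\|\nu\|\sigma_A(u)\quad\text{for all }u\in T.$$
Lemma 2 with $B=\Gamma\|\nu\|A-\nu$ completes the proof. □

**Definition 2** ([6,9]). *Restricted inf-compactness* holds at $\bar y$ if $V(\bar y)$ is finite and there are $\varepsilon_0>0$ and a compact set $\Omega$ such that $S(y)\cap\Omega\ne\emptyset$ whenever $\|y-\bar y\|<\varepsilon_0$ and $V(y)<V(\bar y)+\varepsilon_0$.

We can now state the main result.

**Theorem 3.** *Let restricted inf-compactness hold at $\bar y$. Suppose that (A1)–(A4) hold at $(\bar x,\bar y)$ for each $\bar x\in S(\bar y)$, with $H$ and the other data allowed to depend on $\bar x$. Then*

$$
\partial_LV(\bar y)\subset\bigcup_{\bar x\in S(\bar y)}\{\eta:(0,\eta)\in\partial_Lf(\bar x,\bar y)+\mathcal M(\bar x,\bar y)\}, \tag{18}
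$$

$$
\partial^\infty V(\bar y)\subset\bigcup_{\bar x\in S(\bar y)}\{\eta:(0,\eta)\in\mathcal M(\bar x,\bar y)\}. \tag{19}
$$

*If the right-hand side of (19) is $\{0\}$, then $V$ is Lipschitz around $\bar y$. In (18), one may replace $\partial_Lf$ by $\operatorname{co}\partial f$ for any upper convexificators of $f$ that are bounded and u.s.c. at $(\bar x,\bar y)$.*

**Proof.** Let $y_l\to\bar y$, $V(y_l)\to V(\bar y)$ and $\eta_l\in\hat\partial V(y_l)$. For large $l$, choose $x_l\in S(y_l)\cap\Omega$. After passing to a subsequence, $z_l=(x_l,y_l)$ converges to some $\bar z=(\bar x,\bar y)$. Since $C$ is closed and $f$ is continuous, $\bar x\in S(\bar y)$.

The inequality $f(x,y)\ge V(y)$ holds on $C$, with equality at $z_l$. Hence $(0,\eta_l)\in\hat\partial(f+\iota_C)(z_l)$. By Remark 1,

$$
(0,\eta_l)=\xi_l+\nu_l,\qquad \xi_l\in\partial_Lf(z_l),\quad\nu_l\in N_L(z_l;C),
$$

and we may assume that $\xi_l\to\xi\in\partial_Lf(\bar z)$.

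If $\eta_l\to\eta$, then $(0,\eta)-\xi\in N_L(\bar z;C)$. If $t_l\eta_l\to\eta$ with $t_l\downarrow0$, then $(0,\eta)=\lim t_l\nu_l\in N_L(\bar z;C)$. Theorem 2 gives (18) and (19).

Next, let points $(y_l,a_l)$ of the epigraph of $V$ converge to $(y,a)$, where $\|y-\bar y\|<\varepsilon_0$ and $a<V(\bar y)+\varepsilon_0$. Any cluster point $x$ of a sequence $x_l\in S(y_l)\cap\Omega$ satisfies $(x,y)\in C$ and $f(x,y)\le a$. Thus the epigraph is locally closed at $(\bar y,V(\bar y))$. The Lipschitz criterion follows from (19) and Remark 1.

Finally, suppose $\partial f$ is bounded and u.s.c. at $\bar z$. For each $\varepsilon>0$, Lemma 1 gives $\hat\partial f(z)\subset\operatorname{co}\partial f(\bar z)+\varepsilon\mathbb B$ for $z$ near $\bar z$. Hence $\partial_Lf(\bar z)\subset\operatorname{co}\partial f(\bar z)$. □

For smooth data the estimates take their classical form. For $r\in\{0,1\}$, put
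$$\mathcal L^r=rf+\sum_{j\in J}\lambda_jg_j+\sum_{i\in I}\mu_ih_i.$$
Let $W^r$ be the set of all vectors $\nabla_y\mathcal L^r(\bar x,\bar y,\lambda,\mu)$ for which

$$
\bar x\in S(\bar y),\quad\lambda\ge0,\quad\lambda_jg_j(\bar x,\bar y)=0\ (j\in J),\quad0\in\nabla_x\mathcal L^r(\bar x,\bar y,\lambda,\mu)+N(\bar x;X).
$$

**Corollary 1.** *Let $f$ be $C^1$, let all $g_j,h_i$ be $C^{1,\alpha}$, let $X$ be polyhedral, and let restricted inf-compactness hold at $\bar y$. Suppose that for each $\bar x\in S(\bar y)$ there are $\kappa>0$ and $\gamma>1/(1+\alpha)$ such that*

$$
d_C(z)\le\kappa\Big(\sum_{j\in J}g_j(z)^++\sum_{i\in I}|h_i(z)|+d_X(x)\Big)^\gamma\quad\text{for }z\text{ near }(\bar x,\bar y).
$$

*Then $\partial_LV(\bar y)\subset W^1$ and $\partial^\infty V(\bar y)\subset W^0$. If $W^0=\{0\}$, then $V$ is Lipschitz around $\bar y$.*

**Proof.** Apply Theorem 3 and Remark 2 with gradients as convexificators, $H=K$, $\alpha_k=\alpha$ and $\theta_k(s)=\kappa(|K|s)^\gamma$. □

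The next theorem is a converse. Part (i) shows that, among concave functions $\theta_k$, condition (A2) admits exactly those for which Theorem 3 is always valid. Part (ii) shows that without (A4) a linear term cannot be weakened at all, even when (A3) holds.

**Theorem 4.** *Let $\theta:\mathbb R_+\to\mathbb R_+$ be concave and nondecreasing with $\theta(0)=0$. Consider*

$$
\min_{x\in\mathbb R}x\quad\text{s.t.}\quad y-x\le0,\quad g(x)\le0 \tag{20}
$$

*at $\bar y=0$, with gradients as convexificators. In each of the two cases below, one can choose $g$ so that restricted inf-compactness holds,*

$$
d_C(x,y)\le(y-x)^++\kappa\,\theta(g(x)^+)\quad\text{for some }\kappa>0\text{ and all }(x,y),
$$

*and yet (18), (19) and the Lipschitz criterion all fail.*

(i) *If $\alpha\in(0,1]$ and $\limsup_{s\downarrow0}\theta(s)/s^{1/(1+\alpha)}>0$, then $g$ can be taken of class $C^{1,\alpha}$.*

(ii) *If $\theta(s)/s\to\infty$ as $s\downarrow0$, then $g$ can be taken of class $C^1$ with $g'(x)=O(|x|)$.*

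**Proof.** Let $c_i=4^{-i}$ for $i\ge2$. We choose $\varepsilon>0$, $r_i\in(0,c_i^2]$ and positive numbers $a_i\to0$ such that

$$
\theta(a_ir_i)\ge\varepsilon r_i. \tag{21}
$$

In case (i), there is $\varepsilon>0$ such that $\theta(r^{1+\alpha})\ge\varepsilon r$ for arbitrarily small $r>0$. Take $r_i$ among these numbers and put $a_i=r_i^\alpha$. In case (ii), take $\varepsilon=1$, $a_i=c_i$ and $r_i$ sufficiently small.

Let $\chi\ge0$ be a smooth function that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Put $\beta(s)=(1-s^2)\chi(s)$ and

$$
g(x)=\sum_{i\ge2}a_ir_i\,\beta\Big(\frac{x-c_i}{r_i}\Big).
$$

The terms have disjoint supports and $a_i\to0$, so $g$ is $C^1$ with $g(0)=g'(0)=0$. In case (i), the derivatives of the terms have a common $\alpha$-Hölder constant. At most two terms contribute to $g'(x)-g'(x')$, so $g$ is $C^{1,\alpha}$. In case (ii), $a_i=c_i$ gives $g'(x)=O(|x|)$.

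The set $C_0=\{x:g(x)\le0\}$ is the real line with the intervals $(c_i-r_i,c_i+r_i)$ removed. If $x=c_i+r_is$ with $|s|<1$, then concavity and (21) give

$$
\theta(g(x))\ge\theta\big((1-|s|)a_ir_i\big)\ge\varepsilon(1-|s|)r_i=\varepsilon\,d_{C_0}(x).
$$

Since $d_C(x,y)\le(y-x)^++2d_{C_0}(x)$, the error bound holds with $\kappa=2/\varepsilon$.

We have $V(y)=y$ on $C_0$, and $V(y)=c_i+r_i$ on the $i$th removed interval. Also $S(y)=\{V(y)\}$, so restricted inf-compactness holds.

Since $\mathcal M(0,0)=\mathbb R_+(-1,1)$, the right-hand sides of (18) and (19) are $\{1\}$ and $\{0\}$. However, $\hat\partial V(c_i)=\{0\}$ and $\hat\partial V(c_i-r_i)=[1,\infty)$. Hence $0\in\partial_LV(0)$ and $1\in\partial^\infty V(0)$. Finally, $V$ is discontinuous at every point $c_i-r_i$. □

**Remark 4.** The constraints just constructed, viewed as a system in $(x,y)$, satisfy the Abadie qualification at every point of $C$. Indeed, $C=C_0\times\mathbb R_+$ in the coordinates $(x,x-y)$. The tangent cone to $C_0$ at $0$ is $\mathbb R$, because $r_i/c_i\to0$, and $g'\ne0$ at the other boundary points of $C_0$. Thus Theorem 3 does not follow from the validity of the Abadie qualification at all nearby points.

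Our first example is covered by Theorem 3 although it has no linear error bound.

**Example 1.** Let $x,y\in\mathbb R^2$, $X=\mathbb R^2$ and $\omega(y)=\big||y_1|-|y_2|\big|$. Consider

$$
\min x_1+x_2\quad\text{s.t.}\quad g_1=\omega(y)-x_1\le0,\quad g_2=-x_2\le0,\quad g_3=x_1(x_1^2-x_2)\le0 .
$$

Then $C=\{z:x_1\ge\omega(y),\ x_2\ge x_1^2\}$ and $S(y)=\{(\omega(y),\omega(y)^2)\}$. Restricted inf-compactness holds at $\bar y=0$.

At $z=(t,0,t,0)$ with small $t>0$, the distance $d_C(z)$ has order $t^2$, while the residuals sum to $t^3$. So the linear error bound fails at the origin, even in the direction of the solution path $(t,t^2,t,0)$.

When $\omega(y)>0$, the multiplier of $g_3$ is $1/\omega(y)$, which is unbounded as $y\to0$. Conditions of cone-continuity type [3] fail as well, since $\nabla g_3(0,-t,0,0)=t(1,0,0,0)$, whereas every vector of $\mathcal M(0)$ for the convexificators below has nonpositive first coordinate.

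We now verify the mixed bound. For $z$ near $0$, put
$$a=\max\{x_1,\omega(y)\},\qquad b=\big((x_1^+)^2-x_2^+\big)^+.$$
The point $(a,\max\{x_2,a^2\},y)$ is feasible, and $0\le a-x_1^+\le a-x_1=g_1^+$. Hence

$$
d_C(z)\le g_1^++(a^2-x_2)^+\le3g_1^++g_2^++b.
$$

If $b>0$, then $x_1\ge\sqrt b$ and $x_1^2-x_2\ge b$, so $g_3\ge b^{3/2}$. Therefore

$$
d_C(z)\le3g_1^++g_2^++(g_3^+)^{2/3}.
$$

Take $\partial g_1(z)=\{(-1,0,\pm1,\pm1)\}$ and use gradients for $g_2$ and $g_3$. Then (A1)–(A4) hold with $H$ consisting of the residual of $g_3$ and with $\alpha=1$.

The right-hand sides of (18) and (19) are $[-1,1]^2$ and $\{0\}$, so Theorem 3 shows that $V$ is Lipschitz around $0$. In fact $V=\omega+\omega^2$, and $[-1,1]^2$ is exactly $\operatorname{co}\partial_LV(0)$.

The last two examples concern $N_L(0;C)$. They also apply to value functions: if all variables are regarded as parameters and $f=0$, then $V=\iota_C$.

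**Example 2.** The convexity of $\Theta_k$ in (A4) cannot be omitted, even for a minimum of two polynomials. For an odd integer $l\ge3$, let $C=\{z\in\mathbb R^2:g(z)\le0\}$, where

$$
g(z)=\min\{z_1z_2,\ z_1(z_1^l-z_2)\}.
$$

A point is infeasible exactly when $z_2$ lies strictly between $0$ and $z_1^l$. At such a point,
$$g(z)=|z_1|\,b,\qquad b=\min\{|z_2|,|z_1^l-z_2|\}\le|z_1|^l.$$
Hence $d_C(z)\le b\le g(z)^{l/(l+1)}$, and this exponent can be arbitrarily close to $1$.

The gradients of the two polynomials form an upper convexificator for which (A1)–(A3) hold and $\mathcal M(0)=\{0\}$. But $(0,1)\in\hat N((t,0);C)$ for every $t>0$, so $(0,1)\in N_L(0;C)$.

**Example 3.** Unlike Theorem 1 (see Remark 3), Theorem 2 needs the convex hulls outside $H$. On $\mathbb R^3$, put $b=(z_3^2-|z_1|)^+$ and consider the constraints

$$
h_1=z_2-b=0,\qquad h_2=z_2z_3=0.
$$

Then $C=\{z:z_2=0,\ |z_1|\ge z_3^2\}$, and
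$$d_C(z)\le|z_2|+b\le|h_1|+2b.$$
If $|h_1|<b/2$, then $|z_2|\ge b/2$ and $|z_3|\ge\sqrt b$, so $|h_2|\ge b^{3/2}/2$. In all cases, therefore,

$$
d_C(z)\le5|h_1(z)|+4|h_2(z)|^{2/3}.
$$

Thus (A1)–(A4) hold, with Clarke subdifferentials as convexificators and $H$ consisting of the residual of $h_2$.

For $t>0$, the vector $(1,0,2t)$ is a Fréchet normal to $C$ at $(-t^2,0,t)$. Hence $(1,0,0)\in N_L(0;C)$. The Clarke subdifferential of $h_1$ at $0$ is $[-1,1]\times\{1\}\times\{0\}$, and $\nabla h_2(0)=0$. It follows that

$$
(1,0,0)\notin\partial_L(\mu_1h_1+\mu_2h_2)(0)\quad\text{for all }\mu_1,\mu_2\in\mathbb R.
$$

So the estimate in terms of limiting subgradients, which is valid under a linear error bound [4,10], fails here. On the other hand,
$$(1,0,0)=\tfrac12(1,1,0)-\tfrac12(-1,1,0)\in\mathcal M(0),$$
in agreement with Theorem 2.
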